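\documentclass[authoryear]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\nul}{\mathsf{N}}
\newcommand{\FOLe}{\ensuremath{\mathcal{FOL}^{\varepsilon}}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\mac}[1]{\mathsf{#1}}
\newcommand{\n}[1]{\mathbf{#1}}
\newcommand{\Kcov}{\K_{\mathrm{cover}}}
\newcommand{\Kmvd}{\K_{\mathrm{mvd}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{The Expressive Power of SQL Constraints with Null Values}
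\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A SQL table definition can declare keys, foreign keys, and checks on single rows. Such declarations can be written in the relational calculus with null values of Franconi and Tessaris. We prove a converse, for finite databases whose tables have primary keys, when the schema may contain auxiliary tables. A generic constraint that holds in the empty database can be enforced by these declarations if and only if it is recursively enumerable. For $T(n)\geq n$, it can be enforced with $O(T(n))$ rows if and only if a nondeterministic random access machine recognises it in time $O(T(n))$; polynomially many rows thus capture NP. If checks may compare values by a linear order, we obtain an analogue of Codd's theorem: the auxiliary tables can be taken to be uniquely determined first-order views exactly when the constraint belongs to the domain independent calculus. We also determine the part played by null values. One kind of check, that exactly one of two columns is null, suffices for every constant-free recursively enumerable constraint closed under disjoint unions, whereas Horn checks on null values cannot enforce a multivalued dependency. Finally, we characterise the constraints that can be enforced with no nullable column at all.
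\end{abstract}

\end{frontmatter}

\section{Integrity Constraints and SQL Null Values}
\label{sec:intro}

This paper asks which integrity constraints can be imposed on a database by the means that SQL offers in a table definition: \texttt{NOT NULL}, primary keys, \texttt{UNIQUE}, foreign keys, and \texttt{CHECK} conditions on a single row. The standard also has assertions for arbitrary conditions, but systems give them limited support \citep{turker,kalumin}.

\citet{ft} extended Codd's theorem to SQL null values, using a calculus \FOLe{} in which the null is a marker and not an element of the domain. They also expressed keys and foreign keys in this calculus, with a view to using logical languages for the conceptual modelling of SQL databases. That purpose calls for the opposite direction as well. Given a logical specification, is there a SQL schema that implements it?

Consider three constraints:
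\begin{enumerate}
\item[(1)] every customer is a person or a company;
\item[(2)] if a table contains the rows $(x,y,z)$ and $(x,y',z')$, then it contains $(x,y,z')$;
\item[(3)] a binary table, read as a directed graph, has no cycle.
\end{enumerate}
None of them can be declared directly. For the \emph{covering constraint} (1) there is a familiar remedy, which uses an auxiliary table with nullable columns:

{\footnotesize
\begin{verbatim}
CREATE TABLE w ( id TEXT PRIMARY KEY,
                 p  TEXT NULL REFERENCES person,
                 c  TEXT NULL REFERENCES company,
                 CHECK ((p IS NOT NULL AND p = id) OR
                        (c IS NOT NULL AND c = id)) );
ALTER TABLE customer ADD FOREIGN KEY (id) REFERENCES w;
\end{verbatim}
}

\noindent
A null value switches a foreign key off, and the check keeps at least one of the two switched on. Hence \texttt{w} can be filled legally if and only if (1) holds. We say that the schema \emph{enforces} (1), with \texttt{w} as a \emph{hidden} table. The hidden rows are a certificate. Whoever changes the data has to supply them, but need not be trusted.

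The \emph{multivalued dependency} (2) seems beyond this method. It demands a new row for a \emph{pair} of existing rows, whereas a foreign key or a check inspects one row, and a key can only forbid a pair. Constraint (3) is not even first-order. Nevertheless both can be enforced, with a linear number of hidden rows. The reason is that a foreign key can demand the next step of a walk along a hidden list. A key prevents the walk from coming back, and in a finite database the walk must then reach the end of the list.

Our results concern finite databases whose tables have primary keys. They apply to constraints that hold in the empty database and are \emph{generic}, that is, invariant under renamings of the values that fix finitely many constants. Both conditions on the constraint are necessary, except that item b) also admits constraints that mention the order.
\begin{enumerate}
\item[a)] A constraint can be enforced if and only if it is recursively enumerable. For $T(n)\geq n$, it can be enforced with $O(T(n))$ rows, on data of $n$ rows, if and only if a nondeterministic random access machine recognises it in time $O(T(n))$. In particular, polynomially many rows capture NP (Theorem~\ref{th:machines}).
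\item[b)] Suppose that checks may use a linear order on the values. Then the constraints of the domain independent calculus \FOLe{} are exactly those that can be enforced with hidden tables that are uniquely determined first-order views of the data (Theorem~\ref{th:codd}). Without the order this fails already for (2).
\item[c)] Suppose that checks may only test which columns are null. The check ``exactly one of these two columns is null'' then yields all constant-free recursively enumerable constraints that are closed under disjoint unions, and no others. We characterise in the same way every family of such checks that is not Horn. Horn families enforce neither (1) nor (2) (Theorem~\ref{th:patterns}).
\item[d)] If no column is nullable, the enforceable constraints are the recursively enumerable ones that survive certain ways of emptying tables (Theorem~\ref{th:nullfree}). This excludes (1), and also the horizontal decomposition of a schema with one foreign key and one nullable column.
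\end{enumerate}

The classes of databases that dependencies define \emph{without} hidden tables have been characterised by closure properties \citep{makowsky,kolaitis}. Implication is undecidable for functional and inclusion dependencies \citep{mitchell,chandra}, and for keys and foreign keys \citep{fan}. These reductions encode computations in specially built schemas, but do not say which properties of given data can be enforced, or at what price. Indeed, by c), keys and foreign keys alone cannot enforce (2). Result a) is in the tradition of \citet{fagin74}. Its closest predecessors are the logical characterisations of nondeterministic time by \citet{grandjean} and \citet{grandjeanolive}, which we discuss in Section~\ref{sec:machines}. We know of no earlier characterisation for SQL schemas.

\medskip
Section~\ref{sec:schemas} defines enforcement, and Section~\ref{sec:local} introduces a rule language that compiles into SQL schemas. Sections~\ref{sec:calculus} and~\ref{sec:machines} prove the equivalences with the calculus and with machines. Sections~\ref{sec:patterns} and~\ref{sec:nullfree} examine the role of null values, and Section~\ref{sec:discussion} lists what remains open.

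\section{SQL Schemas with Hidden Tables}
\label{sec:schemas}

Fix a countably infinite set $\Delta$ of values, two of which are called $0$ and $1$, and a marker $\nul\notin\Delta$. A \emph{row} is a non-empty tuple over $\Delta\cup\{\nul\}$. A \emph{column list} $X$ is non-empty and has no repetitions. A row $t$ is \emph{total} on $X$ if $\nul$ does not occur in $t[X]$. An \emph{instance} $\I$ assigns a finite set of rows to each table, and $\adom(\I)\subseteq\Delta$ is the set of values that occur in it. The following constraints have their SQL:1999 meaning, with the default simple match for foreign keys \citep{turker,ft}.

\begin{definition}[SQL schema]
A \emph{schema} is a finite set of tables, each with a primary key, together with finitely many declarations of the following kinds.
\begin{itemize}
\item \texttt{NOT NULL}: a given column does not contain $\nul$.
\item \texttt{UNIQUE}$(X)$: two rows that are total on $X$ and agree on $X$ are equal. A primary key is a \texttt{UNIQUE} list of \texttt{NOT NULL} columns.
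\item A foreign key $R[X]\subseteq S[Y]$, where $Y$ is \texttt{UNIQUE} in $S$: for each row $t$ of $R$ that is total on $X$ there is a row $s$ of $S$ with $s[Y]=t[X]$.
\item A check: each row of a given table satisfies a Boolean combination of \texttt{IS NULL} tests and of equalities between its columns and constants.
\end{itemize}
An instance is \emph{legal} if it satisfies all declarations. In an \emph{ordered schema}, checks may also use a fixed linear order $<$ on $\Delta$.\qed
\end{definition}

Schemas are unordered unless we say otherwise. We read checks in two-valued logic, where a comparison with $\nul$ is false. This reading and the three-valued one translate into each other by means of \texttt{IS NULL} tests \citep[Section~2]{ft}.

We write $R[X]=S[Y]$ for the two foreign keys in opposite directions, and omit a column list that consists of all columns. When the target of a foreign key includes the primary key of its table, the required \texttt{UNIQUE} declaration holds automatically, and we leave it implicit.

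\begin{definition}[Enforcement]
A \emph{keyed schema} $\R$ is a schema with only primary keys and \texttt{NOT NULL} declarations. A \emph{constraint} on $\R$ is a set $\K$ of legal instances of $\R$. It is \emph{generic} if, for some finite set $\C\subseteq\Delta$ of constants, it is closed under the permutations of $\Delta$ that fix $\C$ pointwise. It is \emph{constant-free} if this holds with $\C=\emptyset$.

Let $\Sch$ be obtained from $\R$ by adding tables and declarations. The tables of $\R$ are \emph{visible} and the others are \emph{hidden}. An \emph{expansion} of $\I$ is an instance of $\Sch$ whose visible part is $\I$. The schema $\Sch$ \emph{enforces} $\K$ if $\K$ is the set of instances that have a legal expansion. It does so \emph{in space} $O(T)$ if each member of $\K$ with $n\geq1$ rows has a legal expansion with $O(T(n))$ rows.\qed
\end{definition}

The empty instance is legal in every schema, so it belongs to every enforceable constraint. We write $\Kcov$ for the constraint $C\subseteq A\cup B$ on three unary tables. We write $\Kmvd$ for constraint (2) of Section~\ref{sec:intro}, on a ternary table whose primary key consists of all three columns.

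\begin{example}
The visible primary keys cannot be dispensed with. Take a binary table without a key, and the constraint that no row arises from another by replacing values with $\nul$, as the inapplicable semantics of null values requires. Suppose that some declarations enforce it. The first column is not \texttt{UNIQUE}, because $\{(a,b),(a,c)\}$ is allowed. The row $(a,\nul)$ passes all checks and \texttt{NOT NULL} declarations, because $\{(a,\nul)\}$ is allowed. But then this row can be added to a legal expansion of $\{(a,b)\}$ without violating any declaration, a contradiction.\qed
\end{example}

We shall read the data through a null-free representation. For a visible table $R$ with primary key $X$ and each column $i\notin X$, put
\[
R_0=\{t[X]\mid t\in R\},\qquad R_i=\{(t[X],t(i))\mid t\in R,\ t(i)\neq\nul\}.
\]
These are the \emph{input relations} of $\I$. They determine $\I$, and their total size is linear in the number of its rows.

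\section{Local Theories}
\label{sec:local}

It is easier to write rules than table definitions. This section shows that null values let a schema express any positive rule with a single atom in its premise.

\begin{definition}[Local theory]
A \emph{local theory} $\Sigma$ is over finitely many null-free relations of positive arity, which include the input relations. It consists of finitely many keys and rules.
\begin{itemize}
\item A \emph{key} of a relation $H$ is a set of positions on which no two distinct tuples of $H$ agree. The empty key says that $H$ has at most one tuple.
\item A \emph{rule} has the form $H(\bar x)\to\eta(\bar x)$, where $\bar x$ is a list of distinct variables. The formula $\eta$ is built by $\land$, $\lor$ and $\exists$ from relational atoms and equalities, which may contain constants. Quantifiers range over $\Delta$. In an \emph{ordered} theory, $\eta$ may also use $<$.
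\end{itemize}
A \emph{model over} $\I$ interprets the relations by finite sets, satisfies the keys and rules, and has the input relations of $\I$. The theory \emph{defines} the set of legal instances of $\R$ over which it has a model.\qed
\end{definition}

By distributing conjunctions, we write each rule as
\begin{equation}\label{eq:rule}
H(\bar x)\ \to\ \bigvee_{j=1}^{m}\exists\bar y_j.\,\gamma_j \tag{$*$}
\end{equation}
with each $\gamma_j$ a conjunction of atoms. A \emph{witness} for a tuple of $H$ is an index $j$ together with values for $\bar y_j$ that satisfy $\gamma_j$. The rule is \emph{unambiguous} in a model if each tuple of $H$ has exactly one witness. By introducing new variables and equalities, we may assume that the lists $\bar y_j$ are disjoint, and that each relational atom in the conclusion has its own list of distinct quantified variables as arguments. This does not change the number of witnesses.

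\begin{lemma}[Compilation]\label{lem:compile}
Let a local theory $\Sigma$ define $\K$. Then $\K$ is enforced by a schema, ordered only if $\Sigma$ is, with the following properties.
\begin{enumerate}
\item[(i)] A model over $\I$ with $s$ tuples yields a legal expansion of $\I$ with $O(s)$ rows.
\item[(ii)] If there is exactly one model over $\I$, and all rules are unambiguous in it, then $\I$ has exactly one legal expansion.
\end{enumerate}
\end{lemma}

\begin{proof}
Each relation becomes a hidden table with all columns as primary key. For each visible table $R$ with primary key $X$, declare $R[X]=R_0$ and $R[X,i]=R_i$ for $i\notin X$. Since a foreign key ignores the rows that are not total on its columns, this forces the input relations to be those of $\I$. A non-empty key becomes a \texttt{UNIQUE} declaration. For an empty key of $H$, add a table $H'(z,\bar x)$ with primary key $\bar x$, a \texttt{UNIQUE NOT NULL} column $z$, the check $z=0$, and $H=H'[\bar x]$.

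For a rule \eqref{eq:rule}, add tables $W(\bar x,p_1,\dots,p_m)$ and $W_j(\bar x,p,\bar y_j)$ for $1\leq j\leq m$. All have primary key $\bar x$, and only $p_1,\dots,p_m$ are nullable. Declare:
\begin{itemize}
\item $H=W[\bar x]$, and $W[\bar x,p_j]=W_j[\bar x,p]$ for each $j$;
\item on $W$, the check that exactly one of $p_1,\dots,p_m$ is not null;
\item on $W_j$, the check that $p=x_1$ and that the comparisons in $\gamma_j$ hold;
\item $W_j[\bar u]\subseteq G$ for each relational atom $G(\bar u)$ of $\gamma_j$.
\end{itemize}
In a legal instance, each tuple of $H$ has one row in $W$ and a row in exactly one $W_j$. The latter records a witness, and these tables have no other rows. Conversely, a choice of one witness for each tuple of $H$ determines legal contents for $W$ and the $W_j$, with $2|H|$ rows in all. So the legal expansions of $\I$ correspond one-to-one to the models over $\I$ equipped with a choice of witnesses for all rules. All claims follow.\qed
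\end{proof}

\section{Equivalence of Schemas and Calculus}
\label{sec:calculus}

The calculus \FOLe{} of \citet{ft} is first-order logic in which $\nul$ may occur as an argument of a relational atom, while variables range over proper values only. Thus $\exists y.\,R(a,y)$ and $R(a,\nul)$ speak about different rows. Constants denote themselves, and in this section formulae may also use $<$. A domain independent sentence can be evaluated over any non-empty set that includes the active domain and its constants.

A table is a \emph{view} of $\I$ if, for each choice of null columns, the rows that are null in just those columns are defined from $\I$ by a fixed \FOLe{} formula. All variables of the formula range over $\adom(\I)$ and a fixed finite set of constants. A schema enforces $\K$ \emph{by views} if it enforces $\K$, each $\I\in\K$ has exactly one legal expansion, and the hidden tables of this expansion are views of $\I$. The expansion then has polynomial size. Moreover, $\K$ and the legal instances of the schema are related by a bijection that is first-order in both directions, as in the calculous equivalence of \citet{hull}.

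\begin{proposition}\label{prop:calc-schema}
If a constraint on a keyed schema is defined by a domain independent \FOLe{} sentence that is true in the empty instance, then an ordered schema enforces it by views.
\end{proposition}

\begin{proposition}\label{prop:schema-calc}
If an ordered schema enforces a constraint by views, then the constraint is defined by a domain independent \FOLe{} sentence that is true in the empty instance.
\end{proposition}

\noindent
Together they give the following theorem.

\begin{theorem}[Codd's theorem for constraints]\label{th:codd}
Over finite instances of a keyed schema, the constraints that ordered schemas enforce by views are exactly those defined by the domain independent sentences of \FOLe{} with order that are true in the empty instance.
\end{theorem}

\subsection{From Calculus to Schemas}

\begin{proof}[Proposition~\ref{prop:calc-schema}]
Let $\varphi$ be the sentence and $\C$ its set of constants. We first rewrite $\varphi$ over the input relations. If $R$ has primary key $X$, an atom $R(t_1,\dots,t_r)$ is false when $t_i=\nul$ for some $i\in X$. Otherwise it is equivalent to
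\[
R_0(t_X)\ \land \bigwedge_{i\notin X,\ t_i\neq\nul} R_i(t_X,t_i)\ \land \bigwedge_{i\notin X,\ t_i=\nul}\neg\exists v.\,R_i(t_X,v).
\]
Let $\varphi^*$ be the conjunction of the rewritten sentence with two statements: some input relation is non-empty, and every element belongs to $\C$ or occurs in an input relation. For a non-empty set $U\supseteq\adom(\I)\cup\C$, the sentence $\varphi^*$ holds over $U$ if and only if $\I$ is non-empty, $U=\adom(\I)\cup\C$, and $\I\models\varphi$. Write $\varphi^*$ with $\neg$, $\land$, $\exists$ and variables among $x_1,\dots,x_k$, where $k\geq2$ also bounds the arities of the input relations. We build an ordered local theory in three stages.

\emph{The domain.} For each input relation $V$, each position $i$ and each $c\in\C$, take the rules $V(\bar x)\to U(x_i)$ and $U(x)\to U(c)$. Let $\rel{First}$ and $\rel{Last}$ have the empty key, let each position of $\rel{Next}$ be a key, and take
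\begin{gather*}
\rel{First}(x)\to U(x),\qquad \rel{Last}(x)\to U(x),\\
\rel{Next}(x,y)\to U(x)\land U(y)\land x<y,\\
U(x)\to \rel{First}(x)\lor\exists y.\,\rel{Next}(y,x),\qquad
U(x)\to \rel{Last}(x)\lor\exists y.\,\rel{Next}(x,y).
\end{gather*}
Suppose that $U$ is not empty. Then $U\supseteq\adom(\I)\cup\C$. Its minimum has no predecessor, so it is the only element of $\rel{First}$. Likewise its maximum is the only element of $\rel{Last}$. Thus $\rel{Next}$ maps $U\setminus\{\max U\}$ injectively into $U$, and sends each element to a larger one. By induction from the top, it is the successor relation of $U$.

\emph{Products.} Write $\bar x[i/y]$ for $\bar x$ with its $i$-th entry replaced by $y$. For $1\leq i\leq r\leq k$ take
\begin{gather*}
P_r(\bar x)\to U(x_i),\qquad \rel{First}(x)\to P_r(x,\dots,x),\\
P_r(\bar x)\to\rel{Last}(x_i)\lor\exists y.\,\bigl(\rel{Next}(x_i,y)\land P_r(\bar x[i/y])\bigr).
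\end{gather*}
Every tuple of $U^r$ is reached from the least one by advancing one coordinate at a time. Hence $P_r=U^r$.

\emph{Truth tables.} A \emph{flag} of rank $r$ is a relation $F(\bar x,b)$ with key $\bar x$ and the rules
\[
P_r(\bar x)\to\exists b.\,F(\bar x,b),\qquad F(\bar x,b)\to P_r(\bar x)\land(b=0\lor b=1).
\]
It is the graph of a function from $U^r$ to $\{0,1\}$. For each input relation $V$, and for $<$ and $=$, take a flag of the corresponding rank, with the rules
\begin{align*}
V(\bar x)&\to F_V(\bar x,1),\\
F_V(\bar x,b)&\to b=0\lor(b=1\land V(\bar x)),\\
F_<(x,y,b)&\to(x<y\land b=1)\lor(x=y\land b=0)\lor(y<x\land b=0),\\
F_=(x,y,b)&\to(x<y\land b=0)\lor(x=y\land b=1)\lor(y<x\land b=0).
\end{align*}
These flags are the characteristic functions of their relations. For each subformula $\psi$ of $\varphi^*$ take a flag $F_\psi$ of rank $k$, with the rule $F_\psi(\bar x,b)\to\eta_\psi$ given below. Here $e$ and $e'$ range over $\{0,1\}$, and $V$ may also be $<$ or $=$.
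\[
\begin{array}{l@{\qquad}l}
\psi & \eta_\psi\\ \hline
V(\bar t) & F_V(\bar t,b)\\
\neg\chi & \bigvee_{e}\bigl(F_\chi(\bar x,e)\land b=1-e\bigr)\\
\chi\land\chi' & \bigvee_{e,e'}\bigl(F_\chi(\bar x,e)\land F_{\chi'}(\bar x,e')\land b=\min(e,e')\bigr)\\
\exists x_i.\,\chi & \exists y.\,\bigl(\rel{Last}(y)\land G_\psi(\bar x[i/y],b)\bigr)
\end{array}
\]
In the last case $G_\psi$ is a further flag of rank $k$, with the rule
\begin{multline*}
G_\psi(\bar x,b)\to\bigl(\rel{First}(x_i)\land F_\chi(\bar x,b)\bigr)\ \lor\\
\bigvee_{e,e'}\exists y.\,\bigl(\rel{Next}(y,x_i)\land G_\psi(\bar x[i/y],e)\land F_\chi(\bar x,e')\land b=\max(e,e')\bigr).
\end{multline*}
By induction along $\rel{Next}$, this rule holds exactly when the value of $G_\psi$ at each $\bar x$ is the maximum of $F_\chi$ over the tuples $\bar x[i/y]$ with $y\in U$ and $y\leq x_i$. By induction on $\psi$, all these rules hold exactly when each $G_\psi$ has these values and each $F_\psi$ is the truth table of $\psi$ over $U$. We complete the theory with $F_{\varphi^*}(\bar x,b)\to b=1$.

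If $U$ is empty in a model, then so are $\I$ and all other relations. If $U$ is not empty, then $\varphi^*$ holds over $U$. In that case $\I$ is a non-empty model of $\varphi$, we have $U=\adom(\I)\cup\C$, and all other relations are as described. Conversely, the relations described satisfy the theory in both cases. So there is exactly one model over $\I$ if $\I\models\varphi$, and none otherwise.

In this model the disjuncts of each rule exclude each other, and the keys determine the quantified variables. All rules are therefore unambiguous, and Lemma~\ref{lem:compile} gives a unique legal expansion. Each relation of the model is a view of $\I$, by its description above, and so are the tables added for the empty keys. Each $W_j$ is defined by $H(\bar x)\land p=x_1\land\gamma_j$, and $W$ is a union of projections of the $W_j$ padded with nulls. So all hidden tables are views.\qed
\end{proof}

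\subsection{From Schemas to Calculus}

\begin{proof}[Proposition~\ref{prop:schema-calc}]
Split each table according to the null columns of its rows. This is the horizontal decomposition used by \citet{ft}, and each declaration is a first-order statement about the resulting null-free relations. In the conjunction of these statements, replace the hidden relations by their definitions, and restrict all quantifiers to the active domain and the constants. The result is a domain independent sentence, which says that the views form a legal expansion of $\I$. If they do, $\I$ satisfies the constraint by the definition of enforcement. The converse is the hypothesis. The empty instance satisfies the constraint, and hence the sentence.\qed
\end{proof}

\subsection{The Roles of Order and Finiteness}

The order served to single out one list of the active domain. The next lemma shows that some breaking of symmetry is unavoidable. An \emph{automorphism} of an instance $\J$ of a schema is a permutation of $\Delta$ that fixes the constants of the schema and maps $\J$ onto itself.

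\begin{lemma}[Doubling]\label{lem:double}
Let $\sigma$ be an automorphism of a legal instance $\J$ of an unordered schema. Let $\J'$ arise from $\J$ by replacing each value that $\sigma$ moves with a fresh copy. Then $\J\cup\J'$ is legal. Consequently, if the schema enforces $\Kmvd$, then $\J$ has no visible row $(a,b,c)$ such that $\sigma$ fixes $a$ and moves both $b$ and $c$.
\end{lemma}

\begin{proof}
The copy $\J'$ is legal, and all declarations other than \texttt{UNIQUE} are preserved by unions. Let $t\in\J$ and $t'\in\J'$ be rows of one table that are total and agree on a \texttt{UNIQUE} list $X$. The values in $t[X]$ occur in both instances, so $\sigma$ fixes them. The row of which $t'$ is the copy therefore agrees with $t$ on $X$, and must be $t$. The row $\sigma(t)\in\J$ also agrees with $t$ on $X$, so $\sigma(t)=t$. Thus no value of $t$ is replaced, and $t'=t$.

Given a row $(a,b,c)$ as in the second claim, $\J\cup\J'$ contains it and its copy $(a,b',c')$. It does not contain $(a,b,c')$, because $c'$ does not occur in $\J$ and $b$ does not occur in $\J'$. So a legal instance violates the dependency.\qed
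\end{proof}

\begin{proposition}\label{prop:limits}
No unordered schema enforces $\Kmvd$ in such a way that legal expansions are unique, even up to permutations that fix the visible values and the constants. No unordered schema enforces this dependency if visible and hidden tables may be infinite.
\end{proposition}

\begin{proof}
Let $\I=\{a\}\times\{b_1,b_2\}\times\{c_1,c_2\}$, for five distinct values that are not constants, and let $\J$ be a legal expansion. Let $\pi$ exchange $b_1$ with $b_2$ and $c_1$ with $c_2$. Then $\pi(\J)$ is also a legal expansion of $\I$. Uniqueness gives a permutation $\rho$ that fixes $\adom(\I)$ and the constants, with $\rho\pi(\J)=\J$. The automorphism $\rho\pi$ contradicts Lemma~\ref{lem:double}.

For the second claim, take a legal expansion of $\{a\}\times B\times C$ with $B$ and $C$ infinite. Regard its horizontal decomposition as a first-order structure, with names for $a$ and for the constants of the schema. It has an infinite sequence of visible rows $(a,b_i,c_i)$ in which the $b_i$ are distinct and the $c_i$ are distinct. By the Ehrenfeucht--Mostowski theorem \citep[Chapter~11]{hodges}, some countable elementarily equivalent structure has such a sequence indexed by the integers, together with an automorphism that shifts it. This structure is legal, since legality is first-order. Embed it in $\Delta$, respecting the constants and leaving infinitely many values unused. The proof of Lemma~\ref{lem:double} applies to it unchanged, and gives a contradiction.\qed
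\end{proof}

\section{Equivalence of Schemas and Machines}
\label{sec:machines}

We now drop both the order and the demand for a unique expansion, and determine the space needed to enforce a constraint. Let $\K$ be generic, with set of constants $\C$. An \emph{encoding} of $\I$ numbers $\adom(\I)\cup\C$ bijectively by an initial segment of $\mathbb{N}$, and does the same for the tuples of each input relation.

A \emph{machine} is a nondeterministic random access machine with finitely many registers $r_i$ and finitely many arrays $A$, all holding natural numbers. Initially, designated registers hold the cardinalities of the input relations and the numbers of the constants in $\C$, and everything else is zero. The program is a finite list of instructions of the forms
\begin{gather*}
r_i:=0,\qquad r_i:=r_j,\qquad r_i:=r_j+1,\qquad \texttt{guess }r_i,\qquad\texttt{accept},\\
r_i:=A[r_j],\qquad A[r_j]:=r_i,\qquad (r_{i_1},\dots,r_{i_k}):=V[r_j],\\
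\texttt{if }r_i=r_j\texttt{ goto }\mu.
\end{gather*}
The instruction with $V$ loads the numbers of the values in tuple number $r_j$ of the input relation $V$, and blocks if there is no such tuple. The \emph{cost} of a run is the maximum of its length and of the numbers that occur in its registers.

A machine \emph{recognises} $\K$ if, on every encoding of every instance $\I$, it has an accepting run just when $\I\in\K$. We write $\K\in\NTIME(T)$ if, for some such machine, the accepting run can always be chosen of cost $O(T(n))$, where $n\geq1$ is the number of rows of $\I$. These machines and nondeterministic Turing machines simulate each other in polynomial time. So $\K$ is recursively enumerable if and only if some machine recognises it, and is in NP if and only if $\K\in\NTIME(n^k)$ for some $k$.

\begin{proposition}\label{prop:schema-machine}
If a schema enforces a generic constraint $\K$, then some machine recognises $\K$. On every encoding of a non-empty instance that has a legal expansion with $s$ rows, it has an accepting run of cost $O(s)$.
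\end{proposition}

\begin{proposition}\label{prop:machine-theory}
If a machine recognises a generic constraint $\K$ that contains the empty instance, then some unordered local theory defines $\K$. An accepting run of cost $s$ on an instance with $n\geq1$ rows yields a model with $O(n+s)$ tuples.
\end{proposition}

\noindent
With Lemma~\ref{lem:compile}, these propositions give the main theorem.

\begin{theorem}[Expressive power of SQL schemas]\label{th:machines}
Let $\K$ be a generic constraint on the finite instances of a keyed schema, and let $\K$ contain the empty instance.
\begin{enumerate}
\item[(i)] Some schema enforces $\K$ if and only if $\K$ is recursively enumerable.
\item[(ii)] For every function $T(n)\geq n$, some schema enforces $\K$ in space $O(T)$ if and only if $\K\in\NTIME(T)$.
\item[(iii)] Some schema enforces $\K$ in polynomial space if and only if $\K$ is in NP.
\end{enumerate}
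\end{theorem}

\subsection{From Schemas to Machines}

\begin{proof}[Proposition~\ref{prop:schema-machine}]
By genericity we may assume that the constants of the schema outside $\C$ do not occur in $\I$. The machine gives them the next unused numbers. It then guesses a bound and the rows of all tables, with values written as numbers below the bound and with nulls marked in separate arrays. It verifies that the guessed instance is legal, and that its visible part has the given input relations.

Checks and \texttt{NOT NULL} declarations take constant time per row. Each remaining condition says that a list of tuples has no repetitions, or that the members of one list occur in another. The tuples have fixed length, so radix sort brings equal tuples together in time linear in their number and in the bound. One pass then decides the condition. An expansion with $s$ rows can be written with a bound in $O(s)$.\qed
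\end{proof}

\subsection{From Machines to Schemas}

We first obtain an order from finiteness alone. Let $\rel{First}$ have the empty key. Let each position of $\rel{Next}$ be a key, and let the first position be a key of $\rel{In}$ and of $\rel{Out}$. Take the rules
\begin{gather*}
\rel{First}(x)\to\rel{In}(x,0),\qquad \rel{Last}(x)\to\rel{Out}(x,0),\\
\rel{Next}(x,y)\to\rel{Out}(x,1)\land\rel{In}(y,1),\\
\rel{Le}(x,y)\to x=y\lor\exists z.\,\bigl(\rel{Next}(x,z)\land\rel{Le}(z,y)\bigr).
\end{gather*}

\begin{lemma}[Digits]\label{lem:digits}
In a finite model of these keys and rules with $\rel{First}=\{d_0\}$, the $\rel{Next}$-path from $d_0$ is a finite sequence of distinct values $d_0,\dots,d_{m-1}$. Moreover, $\rel{Last}(d_i)$ implies $i=m-1$, and $\rel{Le}(d_i,y)$ implies $y=d_j$ for some $j\geq i$. For each $m\geq1$ there is a \emph{standard} model, with $O(m^2)$ tuples, in which both implications are equivalences.
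\end{lemma}

\begin{proof}
By the keys of $\rel{In}$ and $\rel{Out}$, the value $d_0$ has no predecessor, and no element of $\rel{Last}$ has a successor. The relation $\rel{Next}$ is a partial injection. The first repeated value on the path would be $d_0$ or would have two predecessors, so there is no repetition, and by finiteness the path ends. The claim on $\rel{Le}$ follows by downward induction on $i$: either $y=d_i$, or $i<m-1$ and $\rel{Le}(d_{i+1},y)$. For the standard model, take a linear order on $m$ values with its end points and successor relation, and fill $\rel{In}$ and $\rel{Out}$ as the rules demand.\qed
\end{proof}

To make up for the quadratic size of $\rel{Le}$, we let the pair $(d_i,d_j)$ stand for the \emph{number} $im+j$. A bold variable $\n a$ abbreviates a pair $(a',a'')$ of variables. Define
\begin{align*}
\mac{zero}(\n a)\equiv{}&\rel{First}(a')\land\rel{First}(a''),\\
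\mac{num}(\n a)\equiv{}&\exists z.\,\bigl(\rel{First}(z)\land\rel{Le}(z,a')\land\rel{Le}(z,a'')\bigr),\\
\mac{succ}(\n a,\n b)\equiv{}&\mac{num}(\n a)\land\mac{num}(\n b)\land\bigl[(a'=b'\land\rel{Next}(a'',b''))\\
&\quad\lor(\rel{Next}(a',b')\land\rel{Last}(a'')\land\rel{First}(b''))\bigr],\\
\mac{less}(\n a,\n b)\equiv{}&\mac{num}(\n a)\land\mac{num}(\n b)\land\exists z.\,\bigl[(\rel{Next}(a',z)\land\rel{Le}(z,b'))\\
&\quad\lor(a'=b'\land\rel{Next}(a'',z)\land\rel{Le}(z,b''))\bigr].
\end{align*}
These formulae may appear in conclusions of rules. By Lemma~\ref{lem:digits}, in every finite model they hold only of numbers in the intended relation. In a standard model they hold of all such numbers below $m^2$.

\begin{proof}[Proposition~\ref{prop:machine-theory}]
We add three groups of keys and rules to those for the digits. Program lines and array names are represented by distinct constants.

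\emph{The input.} Let $\mac{val}(v)$ be the positive formula which says that $v$ belongs to $\C$ or occurs in an input relation. Take $\rel{Code}(v,\n a)$ with the two keys $v$ and $\n a$. For each input relation $V$, take $\rel{Row}_V(\bar x,\n a)$ with the two keys $\bar x$ and $\n a$, and $\rel{Len}_V(\n a)$ with the empty key. The rules are
\begin{align*}
\rel{Code}(v,\n a)\to{}&\mac{val}(v)\land\bigl[\mac{zero}(\n a)\lor\exists u,\n b.\,(\rel{Code}(u,\n b)\land\mac{succ}(\n b,\n a))\bigr],\\
\rel{Len}_V(\n a)\to{}&\mac{zero}(\n a)\lor\exists\bar y,\n b.\,(\rel{Row}_V(\bar y,\n b)\land\mac{succ}(\n b,\n a)),\\
\rel{Row}_V(\bar x,\n a)\to{}&V(\bar x)\land\exists\n b.\,(\rel{Len}_V(\n b)\land\mac{less}(\n a,\n b))\\
&\land\bigl[\mac{zero}(\n a)\lor\exists\bar y,\n b.\,(\rel{Row}_V(\bar y,\n b)\land\mac{succ}(\n b,\n a))\bigr],\\
V(\bar x)\to{}&\mac{start}\land(\exists\n a.\,\rel{Row}_V(\bar x,\n a))\land\textstyle\bigwedge_i\exists\n a.\,\rel{Code}(x_i,\n a).
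\end{align*}
The positive sentence $\mac{start}$ asserts a tuple $\rel{Conf}(\n t,\ell,\bar{\n r})$ in which $\n t$ is the successor of zero, $\ell$ is the first line, and the registers $\bar{\n r}$ have their initial contents. The last condition is expressed by $\rel{Len}_V(\n r_i)$ or $\rel{Code}(c,\n r_i)$ for a designated register, and by $\mac{zero}(\n r_i)$ for any other.

\emph{The memory.} A tuple $\rel{Acc}(\n t,A,\n a,\n u,\n v,\n w)$ is meant to say that at time $\n t$ the machine accesses cell $\n a$ of array $A$, last accessed at time $\n u$, where it finds $\n v$ and leaves $\n w$. The relation has the two keys $\n t$ and $(A,\n a,\n u)$, and the rule
\begin{multline*}
\rel{Acc}(\n t,A,\n a,\n u,\n v,\n w)\to\mac{less}(\n u,\n t)\ \land\\
\bigl[(\mac{zero}(\n u)\land\mac{zero}(\n v))\lor\exists\n u_0,\n v_0.\,\rel{Acc}(\n u,A,\n a,\n u_0,\n v_0,\n v)\bigr].
\end{multline*}

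\emph{The program.} The rule with premise $\rel{Conf}(\n t,\ell,\bar{\n r})$ has one disjunct for each line $\lambda$. If the line is \texttt{accept}, the disjunct is $\ell=\lambda$. Otherwise it is
\[
\ell=\lambda\land\exists\n t^+,\ell^+,\bar{\n r}^+.\,\bigl(\mac{succ}(\n t,\n t^+)\land\rel{Conf}(\n t^+,\ell^+,\bar{\n r}^+)\land\mac{step}_\lambda\bigr),
\]
where $\mac{step}_\lambda$ has the following conjunct, according to the instruction:
\[
\begin{array}{l@{\quad}l}
r_i:=0 & \mac{zero}(\n r_i^+)\\
r_i:=r_j & \n r_i^+=\n r_j\\
r_i:=r_j+1 & \mac{succ}(\n r_j,\n r_i^+)\\
\texttt{guess }r_i & \mac{num}(\n r_i^+)\\
r_i:=A[r_j] & \exists\n u.\,\rel{Acc}(\n t,A,\n r_j,\n u,\n r_i^+,\n r_i^+)\\
A[r_j]:=r_i & \exists\n u,\n v.\,\rel{Acc}(\n t,A,\n r_j,\n u,\n v,\n r_i)\\
(r_{i_1},\dots,r_{i_k}):=V[r_j] & \exists\bar x.\,\bigl(\rel{Row}_V(\bar x,\n r_j)\land\bigwedge_h\rel{Code}(x_h,\n r_{i_h}^+)\bigr)\\
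\texttt{if }r_i=r_j\texttt{ goto }\mu & (\n r_i=\n r_j\land\ell^+=\mu)\ \lor\\
 & \bigl((\mac{less}(\n r_i,\n r_j)\lor\mac{less}(\n r_j,\n r_i))\land\ell^+=\lambda+1\bigr).
\end{array}
\]
Further conjuncts say that the registers not assigned keep their contents and, except for a jump, that $\ell^+$ is the next line $\lambda+1$. An instruction that uses no array also gets the conjunct $\exists\n u,\n z.\,(\mac{zero}(\n z)\land\rel{Acc}(\n t,A_0,\n z,\n u,\n z,\n z))$, for an otherwise unused array $A_0$. In this way every step prescribes exactly one access.

\emph{A model gives an accepting run.} Take a model over a non-empty instance $\I$. Some input relation is non-empty, so $\mac{start}$ holds and Lemma~\ref{lem:digits} applies. The relation $\rel{Code}$ is an injection, defined exactly on $\adom(\I)\cup\C$, whose image is a set of numbers closed under predecessor. The same holds for $\rel{Row}_V$, which is defined exactly on $V$. These relations therefore form an encoding of $\I$. The unique number in $\rel{Len}_V$ exceeds all row numbers, and is zero or the successor of a row number. So it is $|V|$.

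From $\mac{start}$ and the rule for $\rel{Conf}$ we obtain tuples of $\rel{Conf}$ at times $1,2,\dots$, each linked to the next by a formula $\mac{step}_\lambda$. There are finitely many numbers, so the sequence reaches an \texttt{accept} line at some time $\tau$. By the first key of $\rel{Acc}$, for $1\leq t<\tau$ the only tuple of $\rel{Acc}$ with time $t$ is the access prescribed by step $t$. No tuple of $\rel{Acc}$ has time $0$, because of the conjunct $\mac{less}(\n u,\n t)$.

Fix a pair $(A,\n a)$. Let $t_1<\dots<t_h$ be the times below $\tau$ at which it is accessed, and put $t_0=0$. We claim that the access at $t_j$ has $\n u=t_{j-1}$. The rule for $\rel{Acc}$ gives $\n u\in\{t_0,\dots,t_{j-1}\}$. By induction, the earlier accesses already have the values $t_0,\dots,t_{j-2}$ in this position. The second key leaves only $t_{j-1}$, as claimed. The same rule now shows that the first access finds zero, and that each later access finds what the preceding one left. By induction on time, all registers hold numbers and the tuples of $\rel{Conf}$ in our sequence form a run on the encoding. The run accepts, so $\I\in\K$.

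\emph{An accepting run gives a model.} Given a run of cost $s$, take the standard model for the least $m$ with $m^2>s+1+n+|\adom(\I)\cup\C|$. Fill $\rel{Code}$, $\rel{Row}_V$ and $\rel{Len}_V$ from the encoding, and $\rel{Conf}$ and $\rel{Acc}$ from the run. All keys and rules hold, and there are $O(n+s)$ tuples. Over the empty instance, the empty relations form a model.\qed
\end{proof}

\begin{example}
Constraints (2) and (3) of Section~\ref{sec:intro} can be enforced in space $O(n)$. For (2), sort the rows and verify that, for each $x$, consecutive blocks with a common $(x,y)$ list the same values $z$. For (3), use depth-first search. Connectivity and 3-colourability of a graph can be enforced in linear space as well.\qed
\end{example}

\citet{grandjeanolive} showed that existential second-order logic with function quantifiers and $k$ universal first-order quantifiers captures nondeterministic time $O(n^k)$ on random access machines, where $n$ is the size of the domain. \citet{hannula} carried this over to inclusion logic with strict semantics. The case of one quantifier, which goes back to \citet{grandjean}, is the nearest to local theories. From that line of work we take the plan of certifying an order by local conditions, and of writing numbers with a fixed number of digits to keep the certificate small. Those logics have negation and universal quantification over a given domain, while a local theory has only keys and positive rules triggered by one tuple. The treatment of the arrays is the time-stamped memory checking of \citet{blum}, with a key in the place of a hash function.

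\section{Schemas that Check Only Null Values}
\label{sec:patterns}

The checks used so far mention constants, equalities and null values. We now show that the tests for null values alone account for nearly all of their power.

The \emph{pattern} of a row on a list of columns has $1$ for each value and $0$ for each null. For $\gamma\subseteq\{0,1\}^k$, a \emph{$\gamma$-check} on a list of $k$ columns demands that every row has its pattern in $\gamma$. For a set $\Gamma$ of such relations, a \emph{$\Gamma$-schema} is one whose checks are all $\gamma$-checks with $\gamma\in\Gamma$. With the usual terms for the classes of \citet{schaefer}, $\Gamma$ is \emph{Horn} if each of its relations is closed under componentwise conjunction, and \emph{1-valid} if each contains $(1,\dots,1)$.

A constraint is \emph{additive} if it contains the empty instance and the union of any two members with disjoint active domains. A \emph{one-point} instance has, for some value $a$, the single row $(a,\dots,a)$ in every table. The \emph{product} of two rows has in each column the pair of their values, or $\nul$ if either is null there; pairs are identified with values through a bijection. The product of two instances contains, in each table, the products of a row of the first with a row of the second.

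\begin{theorem}[Checks on null values]\label{th:patterns}
Let $\K$ be a constraint on the finite instances of a keyed schema.
\begin{enumerate}
\item[(i)] If $\Gamma$ is neither Horn nor 1-valid, then some $\Gamma$-schema enforces $\K$ if and only if $\K$ is constant-free, additive and recursively enumerable.
\item[(ii)] If $\Gamma$ is 1-valid but not Horn, then some $\Gamma$-schema enforces $\K$ if and only if $\K$ has these three properties and contains the one-point instances.
\item[(iii)] If $\Gamma$ is Horn, then every constraint enforced by a $\Gamma$-schema is closed under products, and no $\Gamma$-schema enforces $\Kcov$ or $\Kmvd$.
\end{enumerate}
If $\K$ meets the conditions in (i) or (ii) and belongs to $\NTIME(T)$, where $T(n)\geq n$, then the $\Gamma$-schema can be chosen to enforce it in space $O(T)$.
\end{theorem}

The check ``exactly one of two columns is null'' falls under (i), and ``at least one of two columns is not null'' under (ii). Schemas with no checks fall under (iii). We need a variant of Lemma~\ref{lem:compile}.

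\begin{lemma}\label{lem:gamma}
Let $\Gamma$ not be Horn. An unordered local theory with no constants and no empty keys compiles into a $\Gamma$-schema whose legal instances, restricted to the relations of the theory, are exactly the models over their visible parts. A model with $s$ tuples needs $O(s)$ rows.
\end{lemma}

\begin{proof}
By adding relations, we may assume that each rule has no disjunction or has the form $H(\bar x)\to H_1(\bar x)\lor H_2(\bar x)$.

Treat the input relations, the keys and the rules without disjunction as in Lemma~\ref{lem:compile}. The check on $W$ becomes a \texttt{NOT NULL} declaration, and the remaining checks equate two \texttt{NOT NULL} columns. We remove them by a device of \citet{casanova}. Add a ternary table $E$ with primary key $(1,2)$ and a binary table $F$ with primary key $(1)$, all columns being \texttt{NOT NULL}. Declare $E[3,1]\subseteq F$ and $E[3,2]\subseteq F$. The key of $F$ forces the first two values of each row of $E$ to be equal. A check $u=v$ on distinct columns can thus be replaced by a foreign key from $(u,v)$ to $E[1,2]$. When the check holds, rows of the forms $(a,a,a)$ in $E$ and $(a,a)$ in $F$ satisfy these declarations.

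For a rule $H(\bar x)\to H_1(\bar x)\lor H_2(\bar x)$, choose $\gamma\in\Gamma$ and $\alpha,\beta\in\gamma$ with $\alpha\land\beta\notin\gamma$. For $j=1,2$ add a table $H_j^+(\bar x,q)$, with all columns as primary key and with $H_j^+[\bar x]\subseteq H_j$. Add a table $W(\bar x,q_1,\dots,q_k)$ with primary key $\bar x$, the $\gamma$-check on $q_1,\dots,q_k$, and $H\subseteq W[\bar x]$. For each $i$ declare
\[
\begin{array}{ll}
q_i\ \texttt{NOT NULL} & \text{if }\alpha_i=\beta_i=1,\\
W[\bar x,q_i]\subseteq H_1^+ & \text{if }\beta_i=0,\\
W[\bar x,q_i]\subseteq H_2^+ & \text{if }\alpha_i=0\text{ and }\beta_i=1.
\end{array}
\]
A tuple of $H$ that is in neither $H_1$ nor $H_2$ would have the forbidden pattern $\alpha\land\beta$ in $W$. A tuple in $H_1$ can be given the pattern $\alpha$, which refers only to $H_1^+$. A tuple in $H_2$ can be given the pattern $\beta$, which refers only to $H_2^+$.\qed
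\end{proof}

\begin{proof}[Theorem~\ref{th:patterns}]
\emph{Necessity in (i) and (ii).} A $\Gamma$-schema has no constants, so $\K$ is constant-free. It is recursively enumerable by Proposition~\ref{prop:schema-machine}. Legal expansions of two instances with disjoint active domains can be renamed so that they share no value, and their union is then legal. If $\Gamma$ is 1-valid, the one-point instances of the whole schema are legal.

\emph{Sufficiency in (i) and (ii).} By Proposition~\ref{prop:machine-theory}, some local theory $\Sigma$ defines $\K$. Replace each empty key of a relation $H$ by the rule $H(\bar x)\to H'(0,\bar x)$, where the first position is a key of the new relation $H'$. Let $\bar c=c_1,\dots,c_e$ be the constants of $\Sigma$.

We form a theory $\Sigma'$ without constants, in which each value has an owner and each owner has its own substitutes for $\bar c$. Keep the keys of $\Sigma$. Add $\rel{Own}(v,g)$ with key $v$ and $\rel{Root}(g,z_1,\dots,z_e)$ with key $g$. With $H$ ranging over the relations of $\Sigma$, take the rules
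\begin{align*}
\rel{Own}(v,g)&\to\exists\bar z.\,\rel{Root}(g,\bar z),\\
\rel{Root}(g,\bar z)&\to\rel{Own}(g,g)\land\textstyle\bigwedge_i\rel{Own}(z_i,g),\\
H(\bar x)&\to\exists g.\,\textstyle\bigwedge_i\rel{Own}(x_i,g).
\end{align*}
Replace each rule \eqref{eq:rule} of $\Sigma$ by
\[
H(\bar x)\to\bigvee_j\exists g,\bar z,\bar y_j.\,\Bigl(\rel{Own}(x_1,g)\land\rel{Root}(g,\bar z)\land\gamma_j'\land\bigwedge_{y\in\bar y_j}\rel{Own}(y,g)\Bigr),
\]
where $\gamma_j'$ is $\gamma_j$ with $z_i$ in place of each $c_i$.

In a model of $\Sigma'$ over $\I$, each tuple of a relation of $\Sigma$ has a single owner. So does each visible row, since every value in it occurs in an input tuple together with the primary key. Thus $\I$ is a union of instances $\I_g$ with disjoint active domains, one for each owner $g$. The tuples owned by $g$ satisfy $\Sigma$, with $\bar c$ read as the substitutes $\bar z$ of $g$. If these substitutes are distinct, a permutation of $\Delta$ turns those tuples into a model of $\Sigma$. Then $\I_g\in\K$, because $\K$ is constant-free.

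It remains to deal with a \emph{collision} $z_i=z_j$, which null values can detect. Add a ternary relation $\rel{Bad}$ to $\Sigma'$. After compiling by Lemma~\ref{lem:gamma}, add for each $i<j$ three new tables $M(z,p,q)$, $M_1(z,p)$ and $M_2(z,q)$. All have primary key $z$, and only the columns $p,q$ of $M$ are nullable. Declare
\begin{gather*}
\rel{Root}[z_i]\subseteq M_1[z],\qquad M_1\subseteq M[z,p],\\
\rel{Root}[z_j]\subseteq M_2[z],\qquad M_2\subseteq M[z,q],\qquad M\subseteq\rel{Bad}.
\end{gather*}
If $z_i=z_j$ in a row of $\rel{Root}$, then the row of $M$ for this value is total, so $\rel{Bad}$ has a row that begins with $z_i$. If $\rel{Root}$ has a single row, with $z_i\neq z_j$, then $M=\{(z_i,z_i,\nul),(z_j,\nul,z_j)\}$ allows $\rel{Bad}$ to be empty.

In case (i), choose $\gamma\in\Gamma$ that does not contain $(1,\dots,1)$. Add a table $Z$ with primary key $(1)$, only \texttt{NOT NULL} columns, and the $\gamma$-check. It must be empty. The foreign key $\rel{Bad}[1]\subseteq Z[1]$ then excludes all collisions.

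In case (ii), we extend $\Sigma'$ before compiling it. For each $i<j$ add a ternary relation $Q_{ij}$ whose first two positions form a key. With $V$ ranging over the input relations, add the rules
\begin{align*}
\rel{Own}(v,g)&\to\exists\bar z.\,\bigl(\rel{Root}(g,\bar z)\land Q_{ij}(v,z_i,v)\land Q_{ij}(v,z_j,g)\bigr),\\
\rel{Bad}(z,p,q)&\to\exists g.\,\bigl(\rel{Own}(z,g)\land\textstyle\bigwedge_V V(g,\dots,g)\bigr).
\end{align*}
Suppose that $g$ has a collision. By the first rule, $g$ owns no value other than itself. By the second, every input relation contains $(g,\dots,g)$. So $\I_g$ is a one-point instance, and again belongs to $\K$.

In both cases every $\I_g$ is in $\K$, and additivity gives $\I\in\K$. Conversely, take a model of $\Sigma$ over a non-empty $\I\in\K$, with a choice of witnesses. Give all values involved one common owner, and put $\bar z=\bar c$. There is no collision, so all added rules and declarations can be satisfied with $\rel{Bad}$ empty. The number of rows is linear in the size of the model, which proves the claim on space.

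\emph{Part (iii).} As for classical dependencies \citep{fagin82}, the product of two legal instances is legal. Indeed, a product row is total on $X$ just when both factors are. Two such rows that agree on a \texttt{UNIQUE} list therefore have the same factors, and a foreign key is satisfied by the product of the two referenced rows. The pattern of a product row is the conjunction of the patterns of its factors, so \texttt{NOT NULL} declarations and Horn checks are preserved.

The instances $\{A(a),C(a)\}$ and $\{B(a),C(a)\}$ belong to $\Kcov$, but their product does not. For $\Kmvd$, let $\J$ be a legal expansion of $\{a\}\times\{b_1,b_2\}\times\{c_1,c_2\}$, with $b_1\neq b_2$ and $c_1\neq c_2$. The product of $\J$ with itself has the visible row $((a,a),(b_1,b_2),(c_1,c_2))$. Exchanging the two coordinates of every pair is an automorphism that fixes the first value of this row and moves the other two. This contradicts Lemma~\ref{lem:double}.\qed
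\end{proof}

\section{Schemas without Null Values}
\label{sec:nullfree}

We turn to the opposite restriction. A schema is \emph{null-free} if all its columns, visible and hidden, are \texttt{NOT NULL}. Its checks may use constants and equalities freely.

Given $\K$, write $R\Rightarrow S$ for visible tables if $S$ is non-empty in every member of $\K$ in which $R$ is non-empty. A set $\mathcal{X}$ of visible tables is \emph{closed} if $R\in\mathcal{X}$ and $R\Rightarrow S$ imply $S\in\mathcal{X}$. The instance $\I|\mathcal{X}$ arises from $\I$ by emptying the tables outside $\mathcal{X}$.

\begin{theorem}[Null-free schemas]\label{th:nullfree}
Let $\K$ be a generic constraint on the finite instances of a null-free keyed schema, and let $\K$ contain the empty instance. Some null-free schema enforces $\K$ if and only if $\K$ is recursively enumerable and $\I|\mathcal{X}\in\K$ for all $\I\in\K$ and all closed $\mathcal{X}$.
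\end{theorem}

\begin{proof}
Let a null-free schema enforce $\K$. By Proposition~\ref{prop:schema-machine}, $\K$ is recursively enumerable. Let $\mathcal{X}$ be closed, and let $\mathcal{Y}\supseteq\mathcal{X}$ be the set of tables reachable from $\mathcal{X}$ along foreign keys. In the absence of nulls, a foreign key from a non-empty table forces its target to be non-empty. Hence every visible table in $\mathcal{Y}$ belongs to $\mathcal{X}$. Emptying the tables outside $\mathcal{Y}$ turns a legal expansion of $\I$ into a legal expansion of $\I|\mathcal{X}$.

For the converse, we certify a hidden copy of the data, and then tie the visible tables to it. For each visible table $R$ take a table $\rel{Cyc}_R$ of twice its arity, with all columns as primary key, and read it as a directed graph on rows. Let $\K^*$ say that each of these graphs is empty or a single cycle (possibly a loop), and that their vertex sets form a member of $\K$. This constraint is generic and recursively enumerable, and contains the empty instance. By Proposition~\ref{prop:machine-theory} it is defined by a local theory $\Sigma$, whose input relations are the $\rel{Cyc}_R$.

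We compile $\Sigma$ with dummy rows in the place of nulls. All columns below are \texttt{NOT NULL}. A relation $H$ is stored in a table $H^\circ(f,\bar x)$, with all columns as primary key and the check that either $f=1$ or all columns are $0$. The tuples of $H$ are the $\bar x$ with $f=1$. A key $X$ of $H$ becomes \texttt{UNIQUE}$(f,X)$. For a rule \eqref{eq:rule}, take a table $W$ with primary key $(f,\bar x)$, columns for all the $\bar y_j$, and a column $f_\alpha$ for each relational atom $\alpha$ in the conclusion. Declare:
\begin{itemize}
\item $H^\circ\subseteq W[f,\bar x]$, and $W[f_\alpha,\bar u]\subseteq G^\circ$ for each atom $\alpha=G(\bar u)$;
\item the check that either $f=0$ or, for some $j$, the equalities of $\gamma_j$ hold and $f_\alpha=1$ for all relational atoms $\alpha$ of $\gamma_j$.
\end{itemize}
Every legal instance stores a model of $\Sigma$. Conversely, every model can be stored: put the all-zero row in each of these tables, record one witness for each tuple, and fill the columns of the other disjuncts with $0$. The last step is possible because each relational atom has its own variables.

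For each visible $R$, add a table $L_R$ with columns $f,\bar x,\bar y$, and a list $\bar z_S$ for each $S$ with $R\Rightarrow S$. Give it the primary key $\bar x$, the check $f=1$, and the foreign keys
\[
R\subseteq L_R[\bar x],\qquad L_R[f,\bar x,\bar y]\subseteq\rel{Cyc}_R^\circ,\qquad L_R[\bar y]\subseteq R,\qquad L_R[\bar z_S]\subseteq S.
\]
In a legal expansion of $\I$, let $\I^*\in\K$ be the instance formed by the vertex sets of the cycles. Each row of $R$ is a vertex of $\rel{Cyc}_R$, and its successor is again a row of $R$. So $R$ is either empty or the whole vertex set. Thus $\I=\I^*|\mathcal{X}$, where $\mathcal{X}$ is the set of non-empty tables of $\I$. The last foreign keys make $\mathcal{X}$ closed, so $\I\in\K$. Conversely, for $\I\in\K$, arrange the rows of each $R$ in a cycle, store a model of $\Sigma$ over these cycles, and give $L_R$ one row for each edge.\qed
\end{proof}

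\begin{example}
With a single visible table the closure condition always holds, so nullable hidden columns add no expressive power. For $\Kcov$, the set $\{C\}$ is closed, and emptying $A$ and $B$ can violate the constraint. So no null-free schema can replace the table \texttt{w} of Section~\ref{sec:intro}.\qed
\end{example}

\begin{example}\label{ex:decomposition}
Let $r(k,a)$ have primary key $k$ and a nullable column $a$, and let $s(k)$ have a foreign key to $r$. The horizontal decomposition of \citet{ft} splits $r$ into $\widetilde r_{\{1,2\}}$ and $\widetilde r_{\{1\}}$. The foreign key becomes $s\subseteq\pi_1\widetilde r_{\{1,2\}}\cup\widetilde r_{\{1\}}$. The set $\{s\}$ is closed, so no null-free schema enforces the decomposed constraints on these tables.

The vertical decomposition meets the same obstacle. Let $r(k,a,b)$ have primary key $k$ and a foreign key from the nullable pair $(a,b)$ to a table $s$. The three input relations of $r$ form a closed set, and emptying $s$ can violate the foreign key.\qed
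\end{example}

\section{Discussion and Further Work}
\label{sec:discussion}

On finite databases with primary keys, and with hidden tables, the declarations of a SQL table definition enforce every recursively enumerable generic constraint that holds in the empty database. The space they need is the nondeterministic time of the constraint. For the conceptual modelling proposed by \citet{ft}, this means that every domain independent first-order specification that admits the empty database has an exact implementation in SQL, with unique hidden tables if checks may use the order. Proposition~\ref{prop:limits} shows that, for unordered schemas, such implementations can depend on finiteness. A reasoner that admits infinite models may therefore miss consequences of the schema.

Null values can be removed from data and from queries by decomposing tables, as advocated by \citet{datedarwen} and \citet{aref}. Example~\ref{ex:decomposition} shows that this does not carry over to SQL declarations. If the decomposed tables are to be stored as they are, their constraints may require nullable hidden columns, or a stronger constraint language.

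Two questions remain open. First, for Horn checks, and in particular for keys and foreign keys alone, we have given necessary conditions but no characterisation. Closure under products is not enough, since $\Kmvd$ has it, as well as all the properties in Theorem~\ref{th:patterns}(ii). Second, our results concern legal states and not the cost of moving between them. The schemas have cyclic foreign keys, which call for deferred checking, and a small change to the data may require a new certificate. We do not know which constraints can be enforced so that each visible insertion or deletion changes only a bounded number of hidden rows.

\end{document}
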